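# The entropy-like steepest descent system is not an interior point method. Sharp conditions on the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** To minimize a convex function $\Phi$ over $\mathbb R^N_+$, Attouch, Bolte and Redont (2002) follow the steepest descent of $\Phi(x)+d_\varphi(x,y)$, where $d_\varphi$ is a $\varphi$-divergence. They presume that trajectories issued from the interior generally stay there. We prove the opposite. For every $\varphi$, and every closed convex $\Phi$ which is finite at an interior point and whose infimum is raised by the constraints, every trajectory lies on the boundary from some time on. For suitable quadratics, trajectories visit half of the $2^N$ faces. We then replace $d_\varphi$ by a general jointly convex kernel, and characterize the separable kernels that yield an interior point method. When the constraints raise the infimum and a solution exists, no kernel keeps a trajectory at distance $\rho(t)$ from the boundary unless $\int^\infty\sqrt{\rho(t)/t}\,dt<\infty$. For solvable problems on the orthant, every nonincreasing $\rho$ with this property is achieved for large $t$, by a kernel independent of $\Phi$.

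**Keywords:** steepest descent method, $\varphi$-divergence, interior point methods, jointly convex kernels, Osgood condition.

## 1. Introduction

Let $C\ne\mathbb R^N$ be a closed convex subset of $\mathbb R^N$ with nonempty interior $\Omega$. Throughout, we assume that

$$\Phi:\mathbb R^N\to\mathbb R\cup\{+\infty\}\text{ is convex and lower semicontinuous,}\qquad \operatorname{dom}\Phi\cap\Omega\neq\emptyset. \tag{1}$$

We study the problem

$$(\mathcal P)\qquad \inf\{\Phi(x):x\in C\},$$

whose solution set $S$ may be empty. The constraints are said to be *binding* if $\inf_{\mathbb R^N}\Phi<\inf_C\Phi$.

For $C=\mathbb R^N_+$ and $\Omega=\mathbb R^N_{++}$, Attouch, Bolte and Redont (2002, Section 4) proposed the following dynamics. Let $\varphi:\,]0,+\infty[\,\to[0,+\infty[$ be strictly convex with $\varphi(1)=0$; the letter $\varphi$ will always denote such a function. Let $d_\varphi$ be the lower semicontinuous hull of the function equal to $\sum_i y_i\varphi(x_i/y_i)$ on $\Omega\times\Omega$ and to $+\infty$ elsewhere. The entropy-like energetical steepest descent is

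$$(\mathrm{ESD})_\varphi\qquad (\dot x,\dot y)+\partial\Psi(x,y)\ni0,\qquad \Psi(x,y)=\Phi(x)+d_\varphi(x,y).$$

These authors show that it solves $(\mathcal P)$. In their closing remark they ask whether it is an interior point method, and they expect a positive answer for broad classes of $\Phi$ and $\varphi$. We know of no earlier answer.

There are good reasons for that expectation. When $\varphi'(0^+)=-\infty$, alternate minimization of $\Psi$ is the entropic proximal method of Iusem-Svaiter-Teboulle (1994), whose iterates are positive. Related continuous systems also stay in the interior (Bolte-Teboulle, 2003, Attouch-Teboulle, 2004, Alvarez-Bolte-Brahic, 2004). Those systems rescale the gradient near the boundary. By contrast, $(\mathrm{ESD})_\varphi$ keeps the Euclidean metric and generates a contraction semigroup. Our aim is to determine how much interiority is compatible with this construction.

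First, the answer to the question is negative for every $\varphi$. If the constraints are binding, *every* trajectory lies on the boundary for *all* large times (Theorem 3.1). If $\nabla\Phi$ is locally Lipschitz, the system preserves the interior exactly when the unconstrained gradient flow already does (Theorem 3.2). Even for a quadratic with an interior minimizer, a trajectory may visit $2^{N-1}$ faces (Theorem 3.3).

Next, we allow other jointly convex kernels. Theorem 4.1 characterizes the kernels $\sum_ik(x_i,y_i)$ that give an interior point method for every $\Phi$. Besides the usual steepness at the boundary, an Osgood integral must diverge. The Kullback–Leibler divergence fails this test, and its coordinatewise square passes it.

Lastly, for solvable problems with binding constraints, we find the largest distance to the boundary that can be maintained. No kernel, on any $C$, maintains $\rho(t)$ unless $\int^\infty\sqrt{\rho(t)/t}\,dt<\infty$ (Theorem 5.1). For nonincreasing $\rho$, this condition is also sufficient on the orthant (Theorem 5.2). On every $C$, an explicit kernel maintains a distance of order at least $t^{-1-\varepsilon}$ (Theorem 5.3).

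Several ideas come from earlier work. Theorem 3.1 is akin to finite termination at sharp minima (Ferris, 1991) and to the identification of active constraints (Burke-Moré, 1988), although it assumes neither smoothness, nondegeneracy, nor the existence of a solution. Theorem 3.3 uses a parametric quadratic program with exponentially many active sets, a phenomenon due to Murty (1978) and Fathi (1979). We build it by iterating the tent map, as Telgarsky (2016) does for neural networks. Section 5 uses the relation between finite length and energy decay found by Siegel and Wojtowytsch (2023), including their realization of a prescribed decay in dimension one. What is added there is that a single kernel can keep the distance to the boundary above this decay for all objectives at once.

## 2. Steepest descent with a general kernel

DEFINITION 2.1 *A* kernel *on $C$ is a convex lower semicontinuous function $D:\mathbb R^N\times\mathbb R^N\to[0,+\infty]$ such that*

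$$\Omega\times\Omega\subset\operatorname{dom}D\subset C\times C,\qquad D(x,y)=0\iff x=y\in C.$$

*A kernel on $\mathbb R^N_+$ is* separable *if $D(x,y)=\sum_ik(x_i,y_i)$ for some kernel $k$ on $\mathbb R_+$.*

By Attouch-Bolte-Redont (2002, Lemma 4.1), $d_\varphi$ is a separable kernel. Its scalar kernel $k_\varphi$ is the lower semicontinuous hull of $b\varphi(a/b)$.

Given a kernel $D$, set $\Psi(x,y)=\Phi(x)+D(x,y)$, write $X=(x,y)$, and consider

$$(\mathrm{ESD})_D\qquad \dot X(t)+\partial\Psi(X(t))\ni0,\qquad X(0)=X_0\in\overline{\operatorname{dom}\Psi}.$$

We call $D$ *interior* if, for every $\Phi$ satisfying (1), every trajectory issued from $\Omega\times\Omega$ stays in $\Omega\times\Omega$.

The following facts are classical (Brézis, 1973, Th. 3.1 and 3.2, Bruck, 1975, Lemaire, 1996).

**(F1)** There is a unique trajectory. It is continuous on $[0,+\infty[$ and Lipschitz on $[\tau,+\infty[$ for each $\tau>0$. Its right derivative, denoted by $\dot X(t)$, exists and satisfies the inclusion at *every* $t>0$. The speed $v(t)=|\dot X(t)|$ is nonincreasing, and so is the distance between two trajectories.

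**(F2)** We have $\Psi(X(s))-\Psi(X(t))=\int_s^tv^2$ for $0<s<t$, and $\Psi(X(t))\to\inf\Psi=\inf_C\Phi$.

**(F3)** If $x^*\in S$ and $R=|X_0-(x^*,x^*)|$, then $|X(t)-(x^*,x^*)|\le R$ and $v(t)\le R/t$. Moreover, $x(t)$ and $y(t)$ converge to a common point of $S$.

The subgradient inequality gives, for $Z\in\operatorname{dom}\Psi$ and almost every $t$,

$$\frac{d}{dt}\,\frac12|X(t)-Z|^2\le\Psi(Z)-\Psi(X(t)). \tag{2}$$

We fix a point $z\in\operatorname{dom}\Phi\cap\Omega$. Since $D$ is continuous at $(z,z)$, the sum rule applies. At each $t>0$ we may therefore write

$$\dot x=-\xi-p,\qquad \dot y=-q,\qquad \xi\in\partial\Phi(x),\quad (p,q)\in\partial D(x,y). \tag{3}$$

In the separable case, $(p_i,q_i)\in\partial k(x_i,y_i)$. Since $k(s,s)=0$, every $(p,q)\in\partial k(a,b)$ satisfies

$$0\le k(a,b)\le p(a-s)+q(b-s)\qquad\forall s\ge0. \tag{4}$$

Letting $s\to+\infty$, then taking $s=a$ and $s=b$, we obtain

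$$p+q\le0,\qquad a<b\Rightarrow p<0<q,\qquad a>b\Rightarrow q<0<p. \tag{5}$$

Thus $y_i$ increases whenever $y_i<x_i$. If a trajectory issued from $\Omega\times\Omega$ first leaves this set at time $T$, it follows that

$$y_i(T)=0<x_i(T)\quad\text{is impossible.} \tag{6}$$

The first lemma allows us to handle nonsmooth objectives.

LEMMA 2.1 *Let $I\subset[\tau,+\infty[$, $\tau>0$, be an interval on which $X$ is bounded. Then $\langle p,x-z\rangle$ is bounded above on $I$. If $D$ is separable, there is $M\ge1$ such that, for all $t\in I$ and all $i$,*

$$x_i(t)\le z_i/2\ \Longrightarrow\ p_i(t)\ge-M.$$

*Proof.* By (3),

$$\langle p,x-z\rangle=\langle\dot x,z-x\rangle+\langle\xi,z-x\rangle\le v(\tau)|x-z|+\Phi(z)-\Phi(x),$$

and $\Phi$ is bounded below on bounded sets. In the separable case, (4) with $s=z_j$ gives $p_j(x_j-z_j)\ge-v(\tau)|y-z|$ for every $j$. The terms $p_j(x_j-z_j)$ are bounded below and their sum is bounded above, so each is bounded above. The assertion follows. ∎

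For a kernel $k$ on $\mathbb R_+$, define the marginal function

$$e(b)=\min_{a\ge0}\,\{a+k(a,b)\},\qquad b\ge0. \tag{7}$$

The minimum is attained. The function $e$ is convex, $e(0)=0$, and $0<e(b)\le b$ for $b>0$. In particular, $e$ is nondecreasing. Set

$$\Lambda(r)=\int_0^r\frac{b}{e(b)}\,db\in[0,+\infty].$$

LEMMA 2.2 *Let $D$ be separable with $\Lambda(1)<+\infty$. Fix $i$ and $c\in\,]0,1]$, and set $w=\sqrt{(x_i^2+y_i^2)/2}$. If $\xi_i\ge c$ on $]0,\tau]$ and $\tau\ge2\Lambda(w(0))/c$, then $w$ vanishes somewhere in $[0,\tau]$.*

*Proof.* Use (3), (4) with $s=0$, and $w\le\max\{x_i,y_i\}$. Almost everywhere on $]0,\tau]$,

$$\frac{d}{dt}w^2\le-c\,\big(x_i+k(x_i,y_i)\big)\le-c\max\{x_i,e(y_i)\}\le-c\,e(w).$$

Hence $\frac d{dt}\Lambda(w)\le-c/2$ as long as $w>0$. ∎

## 3. The trajectories of $(\mathrm{ESD})_\varphi$ and the boundary

In this section $C=\mathbb R^N_+$, $D=d_\varphi$ and $\eta=\varphi(1/2)>0$. The key observation is that, however singular $\varphi$ may be, the kernel cannot push a positive coordinate $x_i$ away from zero without setting $y_i$ in motion.

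LEMMA 3.1 *At every time $t>0$ such that $v(t)<\eta$:*

(i) *$\xi_i\ge-3v$ for all $i$, and $|\xi_i|\le3v$ whenever $x_i>0$;*

(ii) *if $x\in\mathbb R^N_{++}$, then $|\xi|\le3v$.*

*Proof.* By (5), $p_i\le|q_i|$, so $\xi_i\ge-|\dot x_i|-|\dot y_i|$.

Suppose that $x_i>0$ and $p_i<0$. Inequality (4) with $s=0$ reads

$$q_iy_i\ge k_\varphi(x_i,y_i)+|p_i|x_i>0.$$

So $y_i>0$, and $r=x_i/y_i$ satisfies $q_i\ge\varphi(r)+|p_i|r$. Since $q_i<\varphi(1/2)$ and $\varphi$ decreases on $]0,1]$, we have $r>1/2$. Therefore $|p_i|\le2q_i$.

Consequently $x_i>0$ implies $|p_i|\le2|q_i|$, whatever the sign of $p_i$, and so $|\xi_i|\le|\dot x_i|+2|\dot y_i|$. Both assertions follow. ∎

THEOREM 3.1 *Let $\varphi$ be arbitrary, let $\Phi$ satisfy (1), and assume that the constraints are binding.*

(i) *For every trajectory of $(\mathrm{ESD})_\varphi$ there is $T<+\infty$ such that $x(t)$ lies on the boundary of $\mathbb R^N_+$ for all $t>T$.*

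(ii) *Suppose that $x^*\in S$. Let $R=|X_0-(x^*,x^*)|$, and let $\hat x\in\mathbb R^N$ satisfy $\Delta:=\Phi(x^*)-\Phi(\hat x)>0$. Then one may take*

$$T=\max\left\{\frac R{\varphi(1/2)},\ \frac{3R\,(R+|x^*-\hat x|)}{\Delta}\right\}.$$

*Proof.* Since the constraints are binding, $\inf_C\Phi$ is finite and there is $\hat x$ with $\Delta=\inf_C\Phi-\Phi(\hat x)>0$. If $x(t)\in\mathbb R^N_{++}$ and $v(t)<\eta$, Lemma 3.1 gives

$$\Delta\le\Phi(x(t))-\Phi(\hat x)\le\langle\xi(t),x(t)-\hat x\rangle\le3v(t)\,|x(t)-\hat x|. \tag{8}$$

By (F1) and (F2), $v^2$ is nonincreasing and integrable at infinity, so $v(t)=o(t^{-1/2})$. By (2), $|X(t)|=O(t^{1/2})$. For large $t$ we thus have $v(t)<\eta$, while (8) fails. This proves (i). Assertion (ii) follows from (8) and (F3). ∎

For smooth objectives, the cases in which the interior is preserved can be described completely. They do not depend on $\varphi$.

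THEOREM 3.2 *Let $\Phi:\mathbb R^N\to\mathbb R$ be convex with a locally Lipschitz gradient. All trajectories of $(\mathrm{ESD})_\varphi$ issued from $\Omega\times\Omega$ stay in this set if and only if*

$$\partial_i\Phi(\bar x)\le0\quad\text{for all } i\text{ and all }\bar x\in\mathbb R^N_+\text{ with }\bar x_i=0. \tag{9}$$

*Proof.* Assume (9), and suppose that a trajectory first leaves $\Omega\times\Omega$ at time $T$, with $x_i(T)y_i(T)=0$. There is $L\ge0$ such that $\xi_i\le Lx_i$ on $]0,T]$. By (5), $\dot x_i+\dot y_i\ge-L(x_i+y_i)$, so $x_i(T)+y_i(T)>0$. By (6), $x_i(T)=0<y_i(T)$. Just before $T$ we then have $p_i<0$, hence $\dot x_i\ge-Lx_i$. This is incompatible with $x_i(T)=0$.

Conversely, let $\bar x\in\mathbb R^N_+$ satisfy $\bar x_i=0$ and $\partial_i\Phi(\bar x)>0$. Choose $c\in\,]0,1]$ and $r>0$ such that $\partial_i\Phi\ge c$ within distance $2r$ of $\bar x$. The trajectory issued from $(\bar x,\bar x)$ stays within distance $r$ of this point on some interval $[0,\tau]$, $\tau>0$. By (F1), every trajectory starting within distance $r$ of $(\bar x,\bar x)$ has $\xi_i\ge c$ on $]0,\tau]$.

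Since $k_\varphi$ is positively homogeneous, $e(b)=e(1)b$ and $\Lambda$ is linear. By Lemma 2.2, all trajectories starting close enough to $(\bar x,\bar x)$ reach $x_i=y_i=0$. ∎

Condition (9) is also the condition under which $\dot x=-\nabla\Phi(x)$ preserves $\mathbb R^N_{++}$. For these objectives, the divergence therefore gives no additional protection against the boundary.

One might still hope that few faces are met when the minimizer is interior. The next example reaches the largest possible number, up to a factor of two.

THEOREM 3.3 *Let $\varphi$, $N\ge2$ and $R>0$ be given. There is a strongly convex quadratic $\Phi$, with minimizer in $\mathbb R^N_{++}$, having the following property. For every trajectory of $(\mathrm{ESD})_\varphi$ with $|X_0|\le R$ and every $J\subset\{1,\dots,N-1\}$, there is a time interval of positive length on which*

$$\{i:x_i(t)>0\}=J\cup\{N\}.$$

*Proof.* a) *A parametric program.* Put $n=N-1$ and $L=R+2$. Define affine functions of $(u,s)\in\mathbb R^n\times\mathbb R$ by

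$$\ell_1=s-L,\qquad \ell_{j+1}=4u_j-2\ell_j-1,\qquad r_j=u_j-\ell_j.$$

For $\omega>0$ let

$$G(u,s)=\frac12(s-L-1)^2+\frac12\sum_{j=1}^n\omega^jr_j^2.$$

The map $(u,s)\mapsto(r,s)$ is an affine bijection, so $G$ is strongly convex. Its minimum is $0$, attained at $u=(1,\dots,1)$, $s=L+1$.

The map $l\mapsto2|l|-1$ sends each of $]-1,0[$ and $]0,1[$ onto $]-1,1[$. Given $J$, backward induction therefore yields $l_1,\dots,l_n\in\,]-1,1[$ such that $l_{j+1}=2|l_j|-1$, with $l_j>0$ for $j\in J$ and $l_j<0$ for $j\notin J$. Put $s_J=L+l_1$.

At $s=s_J$ and $u_j=\max\{l_j,0\}$ we have $\ell_j=l_j$ for all $j$. At this point,

$$u_j>0=r_j\quad(j\in J),\qquad u_j=0<r_j\quad(j\notin J).$$

Now

$$\omega^{-j}\partial_{u_j}G=r_j+\sum_{m>j}\omega^{m-j}(\partial_{u_j}r_m)\,r_m.$$

Consider the linear system formed by the equations $u_j=0$ for $j\notin J$ and $\omega^{-j}\partial_{u_j}G(u,s_J)=0$ for $j\in J$. It depends polynomially on $\omega$. At $\omega=0$ it is triangular with unit diagonal, and its solution is the point just described. We can thus fix $\omega>0$ so small that, for every $J$, its solution $u^J$ satisfies

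$$u^J_j>0\quad(j\in J),\qquad \partial_{u_j}G(u^J,s_J)>0\quad(j\notin J).$$

Let $U(s,h)$ be the minimizer of $G(\cdot,s)-\langle h,\cdot\rangle$ over $\mathbb R^n_+$. The optimality conditions give $U(s_J,0)=u^J$, and $U$ is continuous by strong convexity. Hence there is $\alpha>0$ such that, for every $J$, the inequalities $|s-s_J|\le\alpha$ and $|h|_\infty\le\alpha$ imply

$$U_j(s,h)>0\quad(j\in J),\qquad \partial_{u_j}G(U(s,h),s)>\alpha\quad(j\notin J). \tag{10}$$

b) *The objective.* For $0<\varepsilon\le1$ set

$$\Phi(x)=\varepsilon\,G(x_1/\varepsilon,\dots,x_n/\varepsilon,x_N).$$

Its minimizer is $(\varepsilon,\dots,\varepsilon,L+1)$. Let $t_0=1/(2\varepsilon G(0,0))$. Since $\Psi\ge0$, inequality (2) with $Z=0$ gives $|X(t_0)|^2\le R^2+1$, whence $x_N(t_0)\le L-1$. As $x_N(t)\to L+1$, for each $J$ there is $t_J>t_0$ with $x_N(t_J)=s_J$.

By (F3), $v\le K\varepsilon$ on $[t_0,+\infty[$, where $K$ depends neither on $\varepsilon$ nor on $X_0$. Fix $\varepsilon$ such that $K\varepsilon<\eta$ and $3K\varepsilon\le\alpha$.

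c) *The supports.* For $t\ge t_0$ put $u=(x_1,\dots,x_n)/\varepsilon$, so that $\xi_j=\partial_{u_j}G(u,x_N)$ for $j\le n$. Define $h_j=\xi_j$ if $u_j>0$, and $h_j=\min\{\xi_j,0\}$ if $u_j=0$. Then $u=U(x_N,h)$, and $|h|_\infty\le\alpha$ by Lemma 3.1.

For $t$ near $t_J$, (10) gives $x_j>0$ for $j\in J$, and $\xi_j>\alpha\ge3v$ for the other indices $j\le n$. By Lemma 3.1, the latter inequality forces $x_j=0$. Finally, $x_N>0$ near $t_J$. ∎

## 4. From $\varphi$-divergences to interior kernels

We now determine which separable kernels have the property that $\varphi$-divergences lack.

THEOREM 4.1 *Let $N\ge1$, let $D(x,y)=\sum_ik(x_i,y_i)$ be a separable kernel, and define $e$ by (7). The following assertions are equivalent.*

a) *$D$ is interior.*

b) *For each objective $\Phi(x)=c\sum_ix_i$, $c>0$, all trajectories issued from $\Omega\times\Omega$ stay in this set.*

c) *The kernel $k$ satisfies*

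$$\text{(K1)}\quad\partial k(0,b)=\emptyset\ \text{ for all }b>0,\qquad\qquad\text{(K2)}\quad\int_0^1\frac{b}{e(b)}\,db=+\infty.$$

*Proof.* Clearly a) implies b).

*c) implies a).* Suppose that a trajectory first leaves $\Omega\times\Omega$ at time $T$, with $x_i(T)y_i(T)=0$. By (F1), $\partial k(x_i(T),y_i(T))\ne\emptyset$. So (K1) and (6) yield $x_i(T)=y_i(T)=0$. By Lemma 2.1, $p_i\ge-M$ on some interval $[\tau,T[$ with $0<\tau<T$. We claim that, on this interval,

$$q_iy_i\le M\,e(2y_i). \tag{11}$$

We may assume $q_i>0$, and then $p_i<0$ by (5). For every $a\ge0$,

$$k(a,2y_i)\ge k(x_i,y_i)+p_i(a-x_i)+q_iy_i\ge-Ma+q_iy_i.$$

Since $M\ge1$, minimizing over $a$ gives (11). As $\dot y_i=-q_i$, it follows that

$$\int_{y_i(t)}^{y_i(\tau)}\frac{b}{e(2b)}\,db\le M(T-\tau)\qquad(\tau\le t<T).$$

Letting $t\to T$ contradicts (K2).

*b) implies c).* For these objectives the coordinates evolve independently, so we may take $N=1$. Lemma 2.2 with $c=1$ shows that (K2) is necessary.

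Suppose that (K1) fails, and let $(p_0,q_0)\in\partial k(0,b_0)$ with $b_0>0$. Put $A=-(p_0+q_0)\ge0$. Consider $(p,q)\in\partial k(s,b_0+s)$ with $0<s\le b_0$. Monotonicity of $\partial k$ gives $p+q\ge-A$. The subgradient inequality gives

$$k(b_0,3b_0)\ge(p+q)(b_0-s)+qb_0\ge(q-A)b_0.$$

Hence

$$q-p=2q-(p+q)\le K:=\frac{2k(b_0,3b_0)}{b_0}+3A. \tag{12}$$

Take $c>K$ and $X_0=(b_0/2,2b_0)$. By b), the trajectory stays in the open quadrant. Put $w=y-x-b_0$. Then $w(0)>0$, and $w(t)\to-b_0$ by (F3). So there is $t_2$ such that $w(t_2)<0$ and $w>-b_0$ on $[0,t_2]$. On that interval $x<y$, so $y$ decreases.

Let $t_1$ be the last zero of $w$ before $t_2$. Then $X(t_1)=(s,b_0+s)$ with $0<s\le b_0$. By (12), the right derivative of $w$ at $t_1$ is $c+p-q\ge c-K>0$. This contradicts $w<0$ on $]t_1,t_2]$. ∎

For $k_\varphi$, condition (K1) is the familiar requirement $\varphi'(0^+)=-\infty$, while (K2) always fails.

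EXAMPLE. Let $k=(k_\varphi)^\gamma$ with $\gamma>1$. Since $k(\cdot,b)$ is nonincreasing on $[0,b]$,

$$\min\{a,k(a,b)\}\le e(b)\le a+k(a,b)\qquad(0\le a\le b).$$

The order of $e(b)$ as $b\to0$ is therefore that of any $a\le b$ satisfying $a\asymp k(a,b)$. This gives the following table, in which (K1) always holds.

| $\varphi$ | order of $e(b)$ | the kernel is interior if and only if |
|---|---|---|
| $s\log s-s+1$ | $b^\gamma$ | $\gamma\ge2$ |
| $s-1-\log s$ | $b^\gamma\log^\gamma(1/b)$ | $\gamma>2$ |
| $\varphi(s)\asymp s^{-\nu}$ at $0$, with $\nu>0$ | $b^{\gamma(1+\nu)/(1+\gamma\nu)}$ | $\gamma(1-\nu)\ge2$ |

A stronger singularity of $\varphi$ thus makes interiority harder to obtain, and no power suffices when $\nu\ge1$. On the other hand,

$$D(x,y)=\sum_{i=1}^N\Big(x_i\log\frac{x_i}{y_i}-x_i+y_i\Big)^2$$

is interior, and it retains the convergence properties (F2) and (F3). Other kernels homogeneous of degree two were used in discrete proximal methods by Auslender-Teboulle-Ben-Tiba (1999).

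## 5. The largest possible distance to the boundary

We return to a general set $C$. For $x\in C$, let $\delta(x)$ be the distance from $x$ to the boundary of $C$. This function is concave and $1$-Lipschitz on $C$.

We shall use the following theorem (Daniilidis-David-Durand-Cartagena-Lemenant, 2015, Th. 3.3, extending Manselli-Pucci, 1991). A bounded curve $X$ in a Euclidean space has finite length if $|X(t_2)-X(t_3)|\le|X(t_1)-X(t_3)|$ whenever $t_1\le t_2\le t_3$. As in Siegel-Wojtowytsch (2023), finite length restricts the decay of the energy.

THEOREM 5.1 *Let $D$ be any kernel on $C$. Assume that $\Phi$ satisfies (1), that $S\ne\emptyset$, and that the constraints are binding. Then every trajectory of $(\mathrm{ESD})_D$ satisfies*

$$\int_1^{+\infty}\sqrt{\frac{\delta(x(t))}{t}}\,dt<+\infty.$$

*Proof.* Let $x^*\in S$. By (1), there is $\lambda\in\partial\Phi(x^*)$ such that $\langle\lambda,x-x^*\rangle\ge0$ on $C$. Since the constraints are binding, $\lambda\ne0$. For $x\in C$ the point $x-\delta(x)\lambda/|\lambda|$ belongs to $C$, so

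$$|\lambda|\,\delta(x)\le\langle\lambda,x-x^*\rangle\le\Phi(x)-\Phi(x^*).$$

By (F2), it follows that $|\lambda|\,\delta(x(t))\le E(t):=\int_t^\infty v^2$.

The trajectory is bounded. By (2) with $Z=X(t_3)$, it satisfies the hypothesis of the theorem just quoted. Hence $v$ is integrable. Since $v$ and $E$ are nonincreasing,

$$\int_{2^j}^{2^{j+1}}\sqrt{\frac{E(t)}t}\,dt\le\Big(2^j\sum_{m\ge j}2^mv(2^m)^2\Big)^{1/2}\le\sum_{m\ge j}2^{(j-m)/2}\,2^mv(2^m).$$

The sum over $j\ge0$ is at most $4\sum_{m\ge0}2^mv(2^m)\le8\int_{1/2}^\infty v<+\infty$. ∎

Both converse results use the continuous function

$$B(u,a)=\big(\sqrt u-\sqrt a\big)_+^2=\sup_{\mu\ge0}\Big\{\frac{\mu u}{1+\mu}-\mu a\Big\},\qquad u,a\ge0.$$

It is convex, nondecreasing in $u$ and nonincreasing in $a$. For $a>0$ it is of class $\mathcal C^1$, with $0\le\partial_uB\le1$ and $\partial_aB=-(\sqrt{u/a}-1)_+$. In particular, for $M\ge0$,

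$$\partial_aB(u,a)\ge-M\ \Longrightarrow\ a\ge\frac u{(1+M)^2}. \tag{13}$$

THEOREM 5.2 *Let $C=\mathbb R^N_+$, and let $\rho:[1,+\infty[\,\to\,]0,+\infty[$ be nonincreasing with*

$$\int_1^{+\infty}\sqrt{\rho(t)/t}\,dt<+\infty.$$

*There is an interior separable kernel with the following property. For every $\Phi$ satisfying (1) with $S\neq\emptyset$, and every trajectory issued from $\Omega\times\Omega$,*

$$\lim_{t\to+\infty}\delta(x(t))/\rho(t)=+\infty.$$

*Proof.* a) *A speed profile.* Let $w(t)=\sqrt{\rho(t)/t}$ for $t\ge1$, and $w(t)=w(1)$ for $t<1$. The function $w_1(t)=\int_{t/4-1}^{t/4}w$ is continuous, positive, nonincreasing and integrable on $[0,+\infty[$. It satisfies $w_1(4t)\ge w(t)$.

By dominated convergence, we can choose $\varepsilon_j>0$ such that $\sum_j\varepsilon_j\le1$ and $\sum_j\int_0^\infty\min\{w_1,\varepsilon_j\}<+\infty$. Then $\sigma=\sum_j\min\{w_1,\varepsilon_j\}$ is continuous, nonincreasing and integrable, with values in $]0,1]$. Since $w_1\to0$, we have $\sigma/w_1\to+\infty$.

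Following Siegel-Wojtowytsch (2023, Lemma 2.7), define $r$ and $\theta$ by

$$r(t)=\int_t^\infty\sigma,\qquad\theta(r(t))=\int_t^\infty\sigma^2,\qquad\theta(0)=0,$$

and extend $\theta$ with slope $\sigma(0)$ beyond $r(0)$. Then $\theta'(r(t))=\sigma(t)$. So $\theta$ is convex and $\mathcal C^1$, with $\theta'(0)=0$ and $0<\theta(b)\le b\theta'(b)\le b$ for $b>0$. Moreover,

$$\frac{\theta(r(3t))}{\rho(t)}\ge\frac{t\,\sigma(4t)^2}{\rho(t)}\ge\Big(\frac{\sigma(4t)}{w_1(4t)}\Big)^2\longrightarrow+\infty. \tag{14}$$

The decreasing function $\Gamma(b)=\int_b^{r(0)}ds/\theta'(s)$ satisfies $\Gamma(r(t))=t$. In particular, $\Gamma(0^+)=+\infty$.

b) *The kernel.* Set

$$k(a,b)=\theta(|a-b|)+B(\theta(b),a)\qquad(a,b\ge0),$$

and $k=+\infty$ elsewhere. This function is convex and lower semicontinuous. Since $\theta(b)\le b$, it vanishes exactly on the diagonal of $\mathbb R_+^2$, so it is a kernel.

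For $b>0$, the right derivative of $k(\cdot,b)$ at $0$ is $-\infty$, which gives (K1). Also $e(b)\le k(0,b)=2\theta(b)\le2b\theta'(b)$, so (K2) follows from $\Gamma(0^+)=+\infty$. By Theorem 4.1, the associated separable kernel is interior.

c) *The estimate.* In the open quadrant, $k$ is $\mathcal C^1$ and $\partial_bk(a,b)\le2\theta'(b)$. Therefore $\frac d{dt}\Gamma(y_i)\le2$, and $y_i(t)\ge r(3t)$ for large $t$.

The trajectory is bounded, so Lemma 2.1 applies on $[1,+\infty[$. If $x_i\le z_i/2$ and $x_i<y_i$, then

$$-M\le p_i\le\partial_aB(\theta(y_i),x_i),$$

and (13) gives $x_i\ge\theta(y_i)/(1+M)^2$. This inequality also holds if $x_i\ge y_i$. For large $t$ we thus have

$$x_i(t)\ge\min\Big\{\frac{z_i}2,\ \frac{\theta(r(3t))}{(1+M)^2}\Big\}.$$

Since $\delta(x)=\min_ix_i$ and $\rho(t)\to0$, the conclusion follows from (14). ∎

For solvable problems on the orthant with binding constraints, the distance $1/(t\log^at)$ can therefore be maintained for large $t$ if and only if $a>2$. The last theorem shows that the power of $t$ is the same on every convex set.

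THEOREM 5.3 *Let $C\neq\mathbb R^N$ be any closed convex set with nonempty interior, and let $\gamma>2$. For $x,y\in C$ put*

$$m(x,y)=\max\{|x-y|,\ 2|x-y|-\delta(y)\},\qquad D(x,y)=m^\gamma+B\big(m^\gamma,\delta(x)\big),$$

*and let $D=+\infty$ outside $C\times C$. Then $D$ is an interior kernel. If $\Phi$ satisfies (1) and $S\neq\emptyset$, then for every trajectory issued from $\Omega\times\Omega$ there is $c>0$ such that*

$$\delta(x(t))\ge c\,t^{-\gamma/(\gamma-2)}\qquad(t\ge1).$$

*Proof.* The function $m$ is convex, continuous and nonnegative on $C\times C$, and vanishes exactly on the diagonal. The properties of $B$ and the concavity of $\delta$ then show that $D$ is a kernel.

Consider a trajectory issued from $\Omega\times\Omega$, and let $T\in\,]0,+\infty]$ be its first exit time. Assume that $T<+\infty$ or $S\ne\emptyset$. In either case $X$ is bounded on $I=[\tau,T[$, where we fix $0<\tau<\min\{1,T\}$. We bound $\delta(y)$ and $\delta(x)$ from below on $I$.

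a) *The equations.* Write $D=F(m,\delta(x))$, where $F(m,a)=m^\gamma+B(m^\gamma,a)$. The partial derivatives of $F$ satisfy $0\le F_m\le2\gamma m^{\gamma-1}$ and $F_a=\partial_aB(m^\gamma,a)\le0$.

If $x=y\in\Omega$, then $p=q=0$. If $x\ne y$, put $\mu=|x-y|$ and $n=(x-y)/\mu$. The chain rule and the maximum rule for subdifferentials give

$$p=F_m(1+\kappa)n+F_a\,g_x,\qquad\dot y=F_m\big((1+\kappa)n+\kappa g_y\big). \tag{15}$$

Here $\kappa\in[0,1]$, with $\kappa=1$ when $\mu>\delta(y)$. The vectors $g_x$ and $g_y$ are supergradients of $\delta$ at $x$ and $y$, and have norm at most $1$.

b) *The variable $y$.* At almost every $t$ we have $\frac d{dt}\delta(y)=\langle g_y,\dot y\rangle$, because $s\mapsto\delta(y(s))-\langle g_y(t),y(s)\rangle$ is maximal at $s=t$.

Suppose that $\delta(y)\le\delta(z)/2$ and $x\neq y$. The supergradient inequality at $y$, tested at $x$ and at $z$, gives

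$$\langle g_y,n\rangle\ge-\frac{\delta(y)}\mu,\qquad|g_y|\ge\frac{\delta(z)}{2|y-z|}\ge\beta,$$

where $\beta\in\,]0,1]$ is constant on $I$. There are two cases.

- If $\mu>2\delta(y)/\beta^2$, then $\kappa=1$ and $\langle g_y,\dot y\rangle\ge F_m\,(\beta^2-2\delta(y)/\mu)\ge0$.
- Otherwise $m\le2\mu\le4\delta(y)/\beta^2$, so $|\dot y|\le3F_m\le K\delta(y)^{\gamma-1}$ for a constant $K$.

Recall that $\dot y=0$ when $x=y$. Thus $h=\min\{\delta(y),\delta(z)/2\}$ satisfies $\dot h\ge-Kh^{\gamma-1}$ almost everywhere on $I$. Integrating, we obtain for some $c_1>0$

$$h(t)\ge c_1(1+t)^{-1/(\gamma-2)}\qquad(t\in I). \tag{16}$$

c) *The variable $x$.* Suppose that $\delta(x)<h/2$. Then

$$m\ge\mu\ge\delta(y)-\delta(x)\ge h/2,\qquad\langle g_x,z-x\rangle\ge\delta(z)-\delta(x)\ge\delta(z)/2.$$

By (15),

$$\langle p,x-z\rangle\ge-2F_m|x-z|+|F_a|\,\delta(z)/2.$$

The left-hand side is bounded above by Lemma 2.1, and $F_m|x-z|$ is bounded on $I$. So $|F_a|\le M$ at all such times, for a constant $M$. By (13), at every time of $I$,

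$$\delta(x)\ge\min\Big\{\frac h2,\ \frac{(h/2)^\gamma}{(1+M)^2}\Big\}. \tag{17}$$

If $T$ were finite, (16) and (17) would give $X(T)\in\Omega\times\Omega$, a contradiction. Hence $D$ is interior. If $S\ne\emptyset$, both inequalities hold on $[\tau,+\infty[$ and yield the stated estimate. ∎

REMARKS. 1. The obstruction in Theorem 5.1 is tied to the Euclidean metric. For $\Phi(x)=x$ on $\mathbb R_+$, the Hessian Riemannian flow of the logarithmic barrier is $\dot x=-x^2$. It stays at a distance of order $1/t$ from the boundary, which no system $(\mathrm{ESD})_D$ can do.

2. Two questions are left open. Theorem 4.1 concerns separable kernels only, and we have no characterization of the nonseparable interior kernels. On a general convex set, Theorem 5.3 matches Theorem 5.1 up to a factor $t^{\varepsilon}$, and we do not know whether the exact criterion of Theorem 5.2 remains valid.

## References

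ALVAREZ, F., BOLTE, J. and BRAHIC, O. (2004) Hessian Riemannian gradient flows in convex programming. *SIAM Journal on Control and Optimization*, **43**, 477–501.

ATTOUCH, H., BOLTE, J. and REDONT, P. (2002) Optimizing properties of an inertial dynamical system with geometric damping. Link with proximal methods. *Control and Cybernetics*, **31**, No. 3.

ATTOUCH, H. and TEBOULLE, M. (2004) Regularized Lotka-Volterra dynamical system as continuous proximal-like method in optimization. *Journal of Optimization Theory and Applications*, **121**, 541–570.

AUSLENDER, A., TEBOULLE, M. and BEN-TIBA, S. (1999) Interior proximal and multiplier methods based on second order homogeneous kernels. *Mathematics of Operations Research*, **24**, 645–668.

BOLTE, J. and TEBOULLE, M. (2003) Barrier operators and associated gradient-like dynamical systems for constrained minimization problems. *SIAM Journal on Control and Optimization*, **42**, 1266–1292.

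BRÉZIS, H. (1973) *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* Mathematics Studies 5, North-Holland.

BRUCK, R.E. (1975) Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *Journal of Functional Analysis*, **18**, 15–26.

BURKE, J.V. and MORÉ, J.J. (1988) On the identification of active constraints. *SIAM Journal on Numerical Analysis*, **25**, 1197–1211.

DANIILIDIS, A., DAVID, G., DURAND-CARTAGENA, E. and LEMENANT, A. (2015) Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis*, **25**, 1211–1239.

FATHI, Y. (1979) Computational complexity of LCPs associated with positive definite symmetric matrices. *Mathematical Programming*, **17**, 335–344.

FERRIS, M.C. (1991) Finite termination of the proximal point algorithm. *Mathematical Programming*, **50**, 359–366.

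IUSEM, A.N., SVAITER, B.F. and TEBOULLE, M. (1994) Entropy-like proximal methods in convex programming. *Mathematics of Operations Research*, **19**, 790–814.

LEMAIRE, B. (1996) An asymptotical variational principle associated with the steepest descent method for a convex function. *Journal of Convex Analysis*, **3**, 63–70.

MANSELLI, P. and PUCCI, C. (1991) Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, **38**, 211–227.

MURTY, K.G. (1978) Computational complexity of complementary pivot methods. *Mathematical Programming Study*, **7**, 61–73.

SIEGEL, J.W. and WOJTOWYTSCH, S. (2023) A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610.

TELGARSKY, M. (2016) Benefits of depth in neural networks. *Proceedings of Machine Learning Research*, **49**, 1517–1539.
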